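# Worst case rates for a cover partitioning method with random cuts

Claude

*Autonomous unpublished manuscript*

The stochastic method TILECUTTER of Price, Reale and Robertson is analysed for measurable objective functions on a box in $R^n$, with uniformly random cut positions and Pareto selection of tiles. The published rate theorem, which says that the method is never worse than pure random search, is shown to be false and is replaced. Let the target level set have relative measure at least $\mu$, and let every plateau above it have relative measure at most $\rho\in[\mu,1]$. With no minimum tile size, $N$ evaluations miss the level set with probability at most $\exp(-c\mu\min\{N^{2/3},N^{1/3}/\rho\})$. For small $\mu$ this exponent is best possible up to a constant factor, for every $N$ and $\rho$. The worst case expected number of evaluations then has order $\mu^{-3}$ in general, and $\mu^{-3/2}$ for functions without plateaus. Bounds are also given for restarts and for a positive minimum relative tile size $\tau$. The latter bound is sharp for small $\mu$ and $N\le\tau^{-n/2}$. All constants depend on the dimension, the box and the range of the cut positions.

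**Keywords:** dividing rectangles; stochastic global optimization; tilecutter; Pareto selection; monotone subsequences

## 1. Introduction

We consider the problem

$$\min_{x\in\Omega}f(x),\qquad \Omega=\{x\in R^n:\ell\le x\le u\},\tag{1}$$

where $\Omega$ has positive volume and $f:\Omega\to R\cup\{+\infty\}$ is only assumed to be measurable. Let $m$ be Lebesgue measure, normalized so that $m(\Omega)=1$, and let $L(\phi)=\{x\in\Omega:f(x)\le\phi\}$. Write $f_N$ for the least of the first $N$ function values that a method calculates. A natural measure of progress is the failure probability $P(f_N>\phi)$. For pure random search (PRS) this equals $(1-m(L(\phi)))^N$.

Partitioning methods try to do better by refining a cover of $\Omega$ where $f$ appears to be low. The best known is DIRECT [7]. Finite time error bounds for methods of this type have been proved by Munos [9], Al-Dujaili *et al.* [1] and Bartlett *et al.* [3], under local smoothness conditions. Malherbe and Vayatis [8] give a stochastic method which is never worse than PRS, provided that a Lipschitz constant is known.

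Price, Reale and Robertson [10] introduced TILECUTTER, a relative of DIRECT in which both the cuts and the sample points are random. Their main result [10, Theorem 3.7] asserts that

$$P(f_N>\phi)\le\bigl(1-m(L(\phi))\bigr)^N\tag{2}$$

for every measurable $f$, with or without restarts from $\Omega$. We know of no other rate result for this method. However, (2) is false. Section 4.1 locates the error and gives a counterexample with $N=2$.

This paper finds the rate that should take its place. A *plateau* is a set $\{f=y\}$ of positive measure. For instance, the extreme barrier treatment of constraints [2] makes an infeasible region of positive measure into a plateau with $y=+\infty$. Suppose that $m(L(\phi))\ge\mu$ and that the plateaus above $\phi$ have measure at most $\rho$, where $\mu\le\rho\le1$. For random cuts, Pareto selection, no minimum tile size and small $\mu$, we prove that

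$$\sup_f P(f_N>\phi)=\exp\Bigl(-\Theta\bigl(\mu\min\{N^{2/3},\,N^{1/3}/\rho\}\bigr)\Bigr)\tag{3}$$

uniformly in $N$, $\mu$ and $\rho$. So (2) cannot be repaired by inserting a constant in the exponent. Measured in iterations, on the other hand, the method can be faster than [10] suggests. There the exponent after $k$ iterations is bounded using $N\ge k$. We obtain an exponent of order $\mu\min\{k^2,k/\rho\}$. Theorems 3.9 and 3.13 give the full statements, which allow for a minimum tile size.

The difficulty is that random cuts make all tile sizes distinct. As noted in [10, Section 2.2], many tiles can then be selected at once, so one cannot count one cut per depth as in [9]. Instead we use the link between Pareto fronts and monotone subsequences (see Calder *et al.* [4]), and the classical first moment bound for such subsequences (see Hammersley [5]). Those works concern independent points. Here the points are generated adaptively by the selection process itself, and the main task is to recover enough independence.

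## 2. The algorithm

A tile is a box $T\subseteq\Omega$ with one sample point $x(T)\in T$. Its height is $h(T)=f(x(T))$, and its size $s(T)$ is the 1-norm of its diagonal. The unit of length is chosen so that $s(\Omega)=1$. The method of [10] has two parameters: the largest permitted ratio $A$ between the volumes of the two pieces of a cut tile, and the minimum tile size $\tau\in[0,1)$. We take $A>1$, and put $a=1/(1+A)<1/2$. The default in [10] is $A=3/2$.

**Algorithm 1**

1. Draw $x(\Omega)$ uniformly from $\Omega$ and evaluate $f$ there. The cover is $\{\Omega\}$. Set $k=1$.
2. Select the largest tile of the cover, and every Pareto optimal tile of size greater than $\tau$.
3. Take the selected tiles in decreasing order of size. Cut each across its longest edge (the one of least index, if there are several) at a fraction drawn uniformly from $[a,1-a]$, and replace it by its two children. One child inherits the sample point. Draw a new point uniformly from the other child, and evaluate $f$ there.
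4. Let $f^{(k)}$ be the least value found so far. Increase $k$ by one and go to step 2.

Throughout, $c$ and $C$ are positive constants which may change from line to line. They depend only on $n$, $A$ and the shape of $\Omega$. Each new point has a density given the past, so we may alter $f$ on a null set and assume that it is Borel.

### 2.1 *Selection strategy*

Any two tiles almost surely differ in size, and we ignore the null event that they do not. A tile of the cover is then Pareto optimal precisely when every larger tile of the cover is strictly higher. In particular, the largest tile is Pareto optimal. Whether a tile of the cover is selected depends only on that tile and on larger ones.

### 2.2 *Cutting a tile*

It is convenient to cut every tile in advance. This gives an infinite random binary tree, part of which is uncovered by the algorithm. Let $t(T)$ be the iteration in which $T$ is cut.

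Put $\theta=1-a/n$. The longest edge of $T$ has length between $s(T)/n$ and $s(T)$, so each child $T'$ satisfies

$$a\,s(T)\le s(T')\le\theta\,s(T).\tag{4}$$

Given $T$, the size of its left child is uniform on an interval of length at least $(1-2a)s(T)/n$. The same holds for the right child. A cut cannot raise the ratio of the longest edge to the shortest above the larger of its old value and $1/a$. Hence $c\,s(T)^n\le m(T)\le C\,s(T)^n$.

We sort the tree into *layers*

$$W_j=\{T:\theta^{j+1}<s(T)\le\theta^j\},\qquad j=0,1,\ldots,$$

and write $W_{<j}=W_0\cup\dots\cup W_{j-1}$ and $M_j=\theta^{-nj}$. Let $b$ be the least integer with $\theta^b\le a$. By (4), a child of a tile in $W_j$ lies in one of $W_{j+1},\ldots,W_{j+b}$. Thus the tiles of one layer do not overlap, and any $b$ consecutive layers cover $\Omega$. It follows that

$$c/M_j\le m(T)\le C/M_j\quad(T\in W_j),\qquad |W_{<j+1}|\le CM_j.\tag{5}$$

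If a tile of $W_{<j}$ has not yet been cut, then it or one of its ancestors is in the cover. In that case the largest tile of the cover belongs to $W_{<j}$. Hence all of $W_{<j}$ is cut within $CM_j$ iterations.

The tree can be generated in stages, where stage $i$ draws the cut position and the new point for each tile of $W_i$. Let $\mathcal H_i$ be the history before stage $i$. It determines $W_0,\ldots,W_i$ and their sample points. Given $\mathcal H_i$, the draws for different tiles of $W_i$ are independent.

Moreover, $\mathcal H_i$ *determines $t(T)$ for every $T\in W_i$*. This follows by induction on the iteration number. The presence of a tile in the cover depends only on whether it and its parent have been cut, and its selection does not depend on any smaller tile.

### 2.3 *Restarting*

A restart discards the cover after a prescribed number of evaluations and returns to step 1, keeping a record of the best point. As in the implementation in [10], $\Omega$ is the only initial tile. Restarts are not used until Corollary 3.15.

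## 3. Convergence results

We first define the worst case and the rate. We then bound the number of iterations needed to reach a given layer, and the number of evaluations that those iterations use. The rate theorem follows, and is then shown to be sharp.

**Definition 3.1** *For $0<\mu\le\rho\le1$, let $\mathcal C(\mu,\rho)$ be the set of pairs $(f,\phi)$ such that $m(L(\phi))\ge\mu$, and $m(\{f=y\})\le\rho$ for all $y\in(\phi,+\infty]$. Let $\Pi_N(\mu,\rho)$ be the supremum of $P(f_N>\phi)$ over this set. Put $H=1+\ln(1/\tau)$, with $H=\infty$ if $\tau=0$, and*

$$\kappa=\kappa(N)=\max\{N^{1/3},(N/H)^{1/2}\},\qquad R=R(N)=\min\{\kappa^2,\kappa/\rho\}.$$

These quantities satisfy

$$\kappa^2\min\{\kappa,H\}=N,\qquad 1\le\kappa\le R\le\kappa^2\le N,\qquad \mu R\le\rho R\le\kappa.\tag{6}$$

Until Section 3.3 we fix $(f,\phi)\in\mathcal C(\mu,\rho)$ and write $L=L(\phi)$.

Let $\mathcal P_j$ be the cover obtained by cutting exactly the tiles of $W_{<j}$, and let $E_j$ be the event that one of its sample points lies in $L$. Unlike the algorithm's covers, $\mathcal P_j$ does not depend on any function value. Its points are stratified in the same way as those of a scrambled van der Corput sequence [6].

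**Proposition 3.2** *Condition on all cut positions, and on which child inherits the point of each tile in $W_{<j}$. Then the sample points of $\mathcal P_j$ are independent and uniform on their tiles, and $E_j$ has probability at least $1-e^{-c\mu M_j}$.*

*Proof* Fix the cut positions, and suppose that $x(T)$ is uniform on $T$. Given which child contains it, it is uniform on that child. The new point is independent of it and uniform on the other child. Induction over the cuts proves the first claim. The tiles of $\mathcal P_j$ have measure at most $C/M_j$, so all of their points miss $L$ with probability

$$\prod_{T\in\mathcal P_j}\Bigl(1-\frac{m(L\cap T)}{m(T)}\Bigr)\le\exp\Bigl(-cM_j\sum_{T\in\mathcal P_j}m(L\cap T)\Bigr)\le e^{-c\mu M_j}.\qquad\blacksquare$$

**Corollary 3.3** *For any selection strategy which cuts the largest tile in each iteration, $P(f^{(k)}>\phi)\le e^{-c\mu k}$.*

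*Proof* The points of $\mathcal P_j$ are all evaluated within $CM_j$ iterations. Take the largest $j$ with $CM_j\le k$, or $j=0$ if there is none. Then $M_j\ge ck$. ■

### 3.1 *Chains of tiles*

**Definition 3.4** *A sequence of tiles with strictly decreasing sizes is a falling chain if the heights strictly decrease, and a rising chain if the heights never decrease. For a set $S$ of tiles, $\Gamma(S)$ is the greatest length of a falling chain of children of tiles in $S$. Similarly, $\Lambda(S,B)$ is the greatest length of a rising chain of such children whose sample points lie in $B\subseteq\Omega$.*

The tiles cut in one iteration form a falling chain. Rising chains will account for the time that a tile waits before it is cut. The next result bounds both kinds, and allows $S$ to be chosen adaptively.

**Proposition 3.5** *Let $S\subseteq W_i$ be determined by $\mathcal H_i$, and let $B$ be a fixed Borel set. Define*

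$$\nu=\sum_{T\in S}(\delta_{x(T)}+m_T),\qquad\alpha=\sup_y\nu(B\cap\{f=y\}),$$

*where $\delta_x$ is the unit mass at $x$ and $m_T$ is the uniform distribution on $T$. Then*

$$\Gamma(S)\le C\sqrt{|S|}+\Delta\qquad\text{and}\qquad\Lambda(S,B)\le C\bigl(\sqrt{|S|}+\alpha\bigr)+\Delta',$$

*where $\Delta,\Delta'\ge0$ are determined by $\mathcal H_{i+1}$. Given $\mathcal H_i$, each of $\Delta$ and $\Delta'$ exceeds $z$ with probability at most $e^{-z}$, for all $z\ge0$.*

*Proof* Condition on $\mathcal H_i$, and consider the left children. Their pairs (size, sample point) are independent. Let $U$ be the uniform distribution on $[0,\theta^i]$. By Section 2.2, the law of each size is at most $CU$. Given the cut, the point of the left child of $T$ is either $x(T)$, or is uniform on a subset of $T$ of measure at least $a\,m(T)$. So the sum of the laws of the pairs is at most $C\,U\otimes\nu$. The expected number of chains of length $r$ is therefore at most $C^r$ times the $(U\otimes\nu)^{\otimes r}$ measure of the correctly ordered $r$-tuples.

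Ordering the sizes gives a factor $1/r!$. By symmetry, strictly decreasing heights give a factor of at most $(2|S|)^r/r!$.

For non-decreasing heights, represent the image of $\nu|_B$ under $f$ as the image of Lebesgue measure on $(0,\nu(B))$ under a non-decreasing quantile function $\chi$. Each interval on which $\chi$ is constant has length at most $\alpha$. Thus $\chi(w_1)\le\dots\le\chi(w_r)$ forces $w_{p+1}\ge w_p-\alpha$ for each $p$. The numbers $w_p+(p-1)\alpha$ are then non-decreasing and lie in $(0,2|S|+r\alpha)$. This gives a factor of at most $(2|S|+r\alpha)^r/r!$.

Since $r!\ge(r/e)^r$, a rising chain of $r$ left children exists with probability at most

$$\bigl(C(|S|+r\alpha)/r^2\bigr)^r.$$

This is at most $e^{-3r}$ when $r\ge r_0=C_1(\sqrt{|S|}+\alpha)$, for a suitable constant $C_1$. The same holds for the right children. If $\Lambda(S,B)>2r_0+z$, then one of the two families contains a chain of length $r=\lfloor r_0+z/2\rfloor+1$. This has probability at most $2e^{-3r}\le e^{-z}$. Take $\Delta'=\max\{0,\Lambda(S,B)-2r_0\}$. The argument for $\Gamma(S)$ is the same with $\alpha$ omitted. ■

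Let $\Delta_i$ be one such excess for each layer $i$. Then $E(e^{\Delta_i/2}\mid\mathcal H_i)\le2$. Successive conditioning and Markov's inequality give

$$P(\Delta_j+\dots+\Delta_{j+q-1}>2q+2z\mid\mathcal H_j)\le e^{-z}.\tag{7}$$

**Proposition 3.6** *Let $s(T)>\tau$ and $t=t(T)$. There are tiles $\Omega=T_1,T_2,\ldots,T_t=T$, of strictly decreasing sizes and with $t(T_p)=p$, such that for each $p<t$ either $T_p$ is the parent of $T_{p+1}$, or $h(T_p)\le h(T_{p+1})$. The members whose parents lie in a given layer can be split into at most $b$ rising chains.*

*Proof* Use induction on $t$. If $t=1$ then $T=\Omega$. If the parent of $T$ was cut in iteration $t-1$, take it as $T_{t-1}$. Otherwise $T$ was in the cover at the start of iteration $t-1$, and was not Pareto optimal. Let $T_{t-1}$ be the largest tile of that cover with height at most $h(T)$. It is larger than $T$ and is Pareto optimal, so it was cut in that iteration.

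The members in any one layer are consecutive, and none is the parent of another. They therefore form a rising chain. The children of one layer lie in at most $b$ layers, which gives the last claim. ■

This result bounds waiting times in terms of

$$\Lambda_j^*=1+b\sum_{i<j}\Lambda(W_i,\Omega\setminus L).$$

**Proposition 3.7** *For all $j\ge0$ and $z\ge0$,*

$$P\bigl(\Lambda_j^*>C(\sqrt{M_j}+\rho M_j+z)\bigr)\le2e^{-z}.$$

*Proof* Let $\alpha_i$ be the value of $\alpha$ for $S=W_i$ and $B=\Omega\setminus L$. By Proposition 3.5, (5) and (7), with probability at least $1-e^{-z}$,

$$\Lambda_j^*\le C\Bigl(\sqrt{M_j}+j+z+\sum_{i<j}\alpha_i\Bigr).\tag{8}$$

Let $\beta_i$ be the greatest number of new points from stage $i$ that share one function value above $\phi$. Each point of $W_i$ is either the initial point or comes from an earlier stage. Hence $\alpha_i\le C\rho M_i+1+\beta_0+\dots+\beta_{i-1}$, and

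$$\sum_{i<j}\alpha_i\le C\rho M_j+j+\sum_{i<j}(j-i)\beta_i.\tag{9}$$

Given $\mathcal H_i$, the new points of stage $i$ are independent, and their densities sum to at most $CM_i$. For each plateau value $y>\phi$, let $\pi_y\le\rho$ be the measure of the plateau and let $X_y$ be the number of these points on it. Then $E(e^{wX_y}\mid\mathcal H_i)\le\exp(CM_i\pi_ye^w)$ for $w\ge0$. Ties almost surely occur only on plateaus, so $e^{w\beta_i}\le e^w+\sum_y(e^{wX_y}-1)$. Using $e^v-1\le ve^v$ and $\sum_y\pi_y\le1$ gives

$$E(e^{w\beta_i}\mid\mathcal H_i)\le CM_ie^w\exp(C\rho M_ie^w).$$

Choose $e^w=(M_j/M_i)^{1/2}$, so that $w=w_0(j-i)$ with $w_0=\frac n2\ln(1/\theta)$. The right-hand side is then at most $CM_j\exp(C\rho\sqrt{M_iM_j})$. Successive conditioning yields

$$E\exp\Bigl(w_0\sum_{i<j}(j-i)\beta_i\Bigr)\le\exp(Cj^2+C\rho M_j).$$

So the last sum in (9) is at most $C(j^2+\rho M_j+z)$ with probability at least $1-e^{-z}$. Since $j^2\le C\sqrt{M_j}$, the result follows from (8). ■

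Next we bound the number $Z_k$ of cuts in the first $k$ iterations. These iterations bring the number of evaluations to $Z_k+1$.

**Proposition 3.8** *For all $j\ge0$ and $k\ge1$,*

$$P\bigl(Z_k>C(M_j+k^2\min\{k,H\})\mid\mathcal H_j\bigr)\le e^{-k}.$$

*Proof* Let $S_i=\{T\in W_i:t(T)\le k\}$. This set is determined by $\mathcal H_i$, and $\sum_i|S_i|=Z_k$.

Among the tiles counted by $Z_k$, at most $CM_j$ are $\Omega$ or children of $W_{<j}$, and at most $k$ have size $\tau$ or less. Any other is a child of a tile in some $S_i$ with $i\ge j$. It has fewer than $k$ ancestors, so $i<bk$. Also $\theta^i>\tau$. Hence $i<q$, for a fixed positive integer $q\le C\min\{k,H\}$.

Each iteration cuts at most $\Gamma(S_i)$ children of $S_i$. Proposition 3.5 and the Cauchy–Schwarz inequality now give

$$Z_k\le CM_j+k+k\sum_{j\le i<q}\Gamma(S_i)\le CM_j+k+Ck\sqrt{qZ_k}+k\sum_{j\le i<q}\Delta_i.$$

By (7), the last sum is at most $2q+2k$ with conditional probability at least $1-e^{-k}$. Since $Ck\sqrt{qZ_k}\le\frac12Z_k+\frac12C^2k^2q$, we then have $Z_k\le C(M_j+k^2q)$. ■

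### 3.2 *The rate theorem*

**Theorem 3.9** *For Algorithm 1 with $A>1$ and $0\le\tau<1$, and for all $0<\mu\le\rho\le1$ and $N\ge1$,*

$$\Pi_N(\mu,\rho)\le e^{-c\mu R(N)}.\tag{10}$$

*If $\tau=0$, then every $(f,\phi)\in\mathcal C(\mu,\rho)$ also satisfies*

$$P(f^{(k)}>\phi)\le\exp\bigl(-c\mu\min\{k^2,k/\rho\}\bigr)\qquad\text{for all }k\ge1.\tag{11}$$

*Proof* We choose a small constant $\epsilon>0$, and then a large constant $\kappa_0\ge\epsilon^{-3}$. If $\kappa<\kappa_0$, the first point alone gives $P(f_N>\phi)\le1-\mu\le e^{-\mu R/\kappa_0^2}$. So assume that $\kappa\ge\kappa_0$. Let $k=\lfloor\epsilon\kappa\rfloor$, and let $j$ be the largest integer with $M_j\le\epsilon^3R$. Then $M_j\ge cR$.

Suppose first that $\theta^j<\tau$. A tile outside $W_{<j}$ is then selected only when it is the largest, and so only after all of $W_{<j}$ has been cut. The points of $\mathcal P_j$ are therefore the first to be evaluated. For small $\epsilon$ there are at most $CM_j\le N$ of them, and Proposition 3.2 gives (10).

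Now let $\theta^j\ge\tau$, and let $G$ be the event $\Lambda_j^*\le k$. We claim that $f^{(k)}\le\phi$ on $G\cap E_j$. This is clear if all of $W_{<j}$ is cut within $k$ iterations. If not, apply Proposition 3.6 to a tile $T\in W_{<j}$ with $t(T)>k$. The tiles $T_1,\ldots,T_{k+1}$ lie in $W_{<j}$, and their points have been evaluated by the end of iteration $k$. If none of these points were in $L$, we would have $k+1\le\Lambda_j^*$. This proves the claim.

Next we show that

$$P(G\cap E_j)\ge(1-e^{-c\mu M_j})P(G).\tag{12}$$

Condition as in Proposition 3.2. Each child of a tile in $W_{<j}$ then carries the point of a known tile of $\mathcal P_j$. So $\Lambda_j^*$ is a function of the independent points of $\mathcal P_j$, and it cannot increase when one of them is moved into $L$.

If $E_j$ is conditionally certain, there is nothing to prove. Otherwise, generate each point by drawing a candidate position outside $L$ and tossing an independent biased coin, which decides whether the point is placed in $L$ instead. Condition on the candidates too, which does not change the probability of $E_j$. If $G$ holds when no point is placed in $L$, then it holds for every outcome of the coins. If it does not, then $G\subseteq E_j$. In both cases the conditional probability of $G\cap E_j$ is at least the product of those of $G$ and $E_j$. Proposition 3.2 and averaging give (12).

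Take $z=\epsilon^2\kappa$ in Proposition 3.7. By (6), the threshold there is at most $C(\epsilon^{3/2}+\epsilon^3+\epsilon^2)\kappa$, which is at most $k$ for small $\epsilon$. Thus $P(G)\ge1-2e^{-\epsilon^2\kappa}$. Similarly, the threshold in Proposition 3.8 is at most $C(\epsilon^3+\epsilon^2)N\le N-1$. As $G\cap E_j$ is determined by $\mathcal H_j$,

$$P(f_N\le\phi)\ge(1-e^{-c\mu M_j})(1-2e^{-\epsilon^2\kappa})(1-e^{-k}).$$

Put $v=c_1\mu R$, where the constant $c_1\le\epsilon^2/2$ is so small that the first factor is at least $1-e^{-v}$. By (6), $v\le\epsilon^2\kappa/2$. For large $\kappa_0$, the product of the other two factors is therefore at least $1-\frac12e^{-v}$. Hence

$$P(f_N>\phi)\le e^{-v}\bigl(1+\tfrac12(1-e^{-v})\bigr)\le e^{-v}(1+v/2)\le e^{-v/2},$$

which is (10).

When $\tau=0$, the case $\theta^j<\tau$ does not arise, and the successes counted above all occur within $\kappa=N^{1/3}$ iterations. Taking $N$ to be the cube of the iteration number gives (11). ■

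### 3.3 *Sharpness*

To obtain lower bounds, we scatter the level set finely through a region which the algorithm seldom visits. Fine scattering is also used in the remarks after Theorem 3.7 of [10], and averaging over objective functions is the usual no free lunch argument [11].

**Proposition 3.10** *Let $g:\Omega\to[0,1]$ and $Q\subseteq\Omega$ be Borel, and suppose that $\sigma=\mu/m(Q)\le2/3$. Let $Y$ be the number of the first $N$ points that lie in $Q$ when the objective is $g$. Consider the functions $f=g-2\cdot\mathbf 1_L$, where $L\subset Q$ and $m(L)=\mu$, with $\phi=-1/2$. Then*

$$\sup_LP(f_N>\phi)\ge e^{-2\sigma EY}.$$

*Proof* Let $F(x)=m(\{x'\in Q:x'_1\le x_1\})/m(Q)$. If $x$ is uniform on $Q$, then $F(x)$ is uniform on $[0,1]$. Divide $[0,1]$ into $J$ equal intervals. Regard each as a circle, and mark on it an arc of relative length $\sigma$, placed uniformly and independently. Let $L$ be the set of $x\in Q$ for which $F(x)$ is marked. Then $m(L)=\mu$.

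Fix a run on $g$. Its points in $Q$ almost surely have distinct values of $F$. For all large $J$, the probability that $L$ avoids the first $N$ points is therefore $(1-\sigma)^Y$. When it does, the run on $f$ has the same first $N$ points, and so $f_N>\phi$. Fubini's theorem and dominated convergence show that the supremum is at least $E(1-\sigma)^Y$. Now use Jensen's inequality and the bound $1-\sigma\ge e^{-2\sigma}$. ■

Define the corner regions

$$B(r)=\{x\in\Omega:\|x-\ell\|_1\le r\},\qquad Q(r)=\{x\in\Omega:\|u-x\|_1\le r\}.$$

Let $d_0$ be the smaller of $1/4$ and the length of the shortest edge of $\Omega$. There is a constant $\gamma$ such that both regions have measure at most $\gamma r^n$, with equality when $r\le d_0$. For $0\le d\le d_0$ we use the functions

$$g_d(x)=\min\{\|x-\ell\|_1,\,1-d\}.$$

The function $g_0$ is affine on $\Omega$. For $d>0$, the only plateau of $g_d$ is $Q(d)$. Each $g_d$ varies by at most $s(T)$ on a tile $T$.

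The next result shows that these functions use up evaluations as quickly as Proposition 3.8 permits. The condition $N\le\tau^{-n/2}$ is void when $\tau=0$.

**Proposition 3.11** *Let the objective be $g_d$, and let $K$ be the iteration in which the $N$th evaluation is made, with $K=0$ if $N=1$. If $N\le\tau^{-n/2}$, then $EK^2\le C\kappa^2$.*

*Proof* Put $\lambda=1/(1-\theta)$ and $\psi(T)=h(T)-\lambda s(T)$. If $T'$ is a child of $T$, then

$$\psi(T')\ge h(T)-s(T)-\lambda\theta s(T)=\psi(T).$$

Also $\psi$ increases on passing to a smaller tile which is no lower. So $\psi$ never decreases along a sequence from Proposition 3.6.

Let $D\ge1$, and let $j$ satisfy

$$D\theta^j\le d_0\qquad\text{and}\qquad\theta^{j+b}\ge\tau.\tag{13}$$

Let $V_j$ be the set of tiles in layers $j,\ldots,j+b-1$ that meet $B(D\theta^j)$. They cover this region, so $|V_j|\ge cD^n$. Let $\hat t_j$ be the iteration in which the last of them is cut. We show that

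$$(E\hat t_j^{\,2})^{1/2}\le C(j+D^{n/2}).\tag{14}$$

Each $T\in V_j$ has $\psi(T)\le D\theta^j$. Consider a member of its sequence whose parent lies in $W_i$, where necessarily $i<j+b$. The height of this member is at most $r_i=D\theta^j+\lambda\theta^i$. The layers with $\lambda\theta^i>1/4$ have at most $C$ children in all. For the other layers $r_i\le1/2$, so the member's point lies in $B(r_i)$. Its parent then belongs to the set $S_i$ of tiles in $W_i$ that meet $B(r_i)$. Summing over these layers gives

$$\hat t_j\le C+b\sum_i\Lambda(S_i,B(r_i)).$$

The tiles of $S_i$ lie in $B(r_i+\theta^i)$, so $|S_i|\le C(1+D\theta^{j-i})^n$. No plateau meets $B(r_i)$, so $\alpha\le1$ almost surely in Proposition 3.5. The $i$th term therefore has $L^2$ norm at most $C(1+D^{n/2}\theta^{n(j-i)/2})$. Minkowski's inequality gives (14).

Now set

$$q=\Bigl\lceil\frac{\min\{\kappa,H\}}{8b\ln(1/\theta)}\Bigr\rceil,\qquad D^n=C_2\kappa^2.$$

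By (6), we can choose the constant $C_2\ge1$ so that $|V_j|\ge N/q$ whenever $D\theta^j\le d_0$. Let $j_0$ be the least such $j$. Then $j_0\le C(1+\ln\kappa)$. We use the $2q$ indices $j=j_0,j_0+b,\ldots,j_0+(2q-1)b$.

These indices satisfy (13) if $\tau=0$. If $\tau>0$, then $D\le CN^{1/n}\le C\tau^{-1/2}$ and $\theta^{2qb}\ge c\tau^{1/4}$, so $\theta^{j_0+2qb}\ge c\tau^{3/4}$. Thus (13) holds whenever $\tau$ is below some positive constant. For larger $\tau$ we have $K\le N\le C$, and the result is trivial.

The $2q$ sets $V_j$ are disjoint. Once $q$ of them have been completely cut, at least $N$ evaluations have been made. Hence $K$ is at most the $q$th smallest of the $\hat t_j$, which is at most $q^{-1}\sum_j\hat t_j$. By (14),

$$(EK^2)^{1/2}\le C(j_0+qb+\kappa)\le C\kappa.\qquad\blacksquare$$

**Proposition 3.12** *Let $N\le\tau^{-n/2}$, and define $Y$ as in Proposition 3.10.*

1. *If $g=g_0$ and $Q=Q(1/4)$, then $EY\le C\kappa^2$.*
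2. *If $g=g_d$ and $Q=Q(d')$, where $0<d'\le(3/4)^{1/n}d$, then $EY\le C(\kappa+\ln(1/d))$.*

*Proof* Apart from the initial point, each point counted by $Y$ comes from cutting a tile which meets $Q$, within the first $K$ iterations.

For the first result, there is a constant $k_0$ such that every tile of the cover has size at most $1/8$ after $k_0$ iterations. At most $2^{k_0}$ evaluations have been made by then. Let $T$ be the smallest tile meeting $Q$ that is cut in iterations $k_0+1,\ldots,K$. If there is none, then $Y\le C$. Otherwise let $T\in W_j$, so that $Y\le CM_j$ by (5).

Let $I$ be the last layer $i$ for which $\Gamma(W_i)>C_3\sqrt{M_i}$, with $I=0$ if there is none. For a large constant $C_3$, Proposition 3.5 shows that layer $i$ has this property with probability at most $e^{-\sqrt{M_i}}$. Hence $I$ is almost surely finite, and $EM_I\le1+\sum_iM_ie^{-\sqrt{M_i}}\le C$.

Suppose that $j>I+2b$. We have $h(T)\ge5/8$. When $T$ is selected, each tile of the cover that meets $B(1/4)$ has height at most $3/8$, and so must be smaller than $T$. Therefore every tile of $W_{<j}$ that meets $B(1/4)$ has already been cut. At least $cM_j$ such tiles lie in layers $j-b,\ldots,j-1$, because these layers cover $\Omega$. One iteration cuts at most

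$$\sum_{i=j-2b}^{j-1}\Gamma(W_i)\le C\sqrt{M_j}$$

of them, and so $M_j\le CK^2$. In every case $Y\le C(K^2+M_I)$, and Proposition 3.11 applies.

For the second result, a tile which meets $Q(d')$ and has size at most $d-d'$ lies inside the plateau $Q(d)$. All such tiles have the same height, so each iteration cuts at most one of them. Tiles of size greater than $d-d'\ge cd$ occupy at most $C\ln(1/d)$ layers. In such a layer $i$, the tiles meeting $Q(d')$ lie in $Q(d+\theta^i)$. This region has measure at most $C/M_i$, so there are at most $C$ of these tiles. Thus $Y\le1+K+C\ln(1/d)$, and Proposition 3.11 applies again. ■

**Theorem 3.13** *Let $A>1$. There is a constant $\mu_0>0$ such that*

$$\Pi_N(\mu,\rho)\ge e^{-C\mu R(N)}$$

*whenever $0<\mu\le\mu_0$, $\mu\le\rho\le1$ and $1\le N\le\tau^{-n/2}$. Under the same conditions, the supremum restricted to functions with no plateaus is at least $e^{-C\mu\kappa^2}$.*

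*Proof* Let $\mu_0=\frac12m(Q(d_0))$. Apply Proposition 3.10 with $g=g_0$ and $Q=Q(1/4)$. The resulting functions have no plateaus, and Proposition 3.12(1) gives the lower bound $e^{-C\mu\kappa^2}$. This settles the case $\kappa\le1/\rho$.

Suppose that $\kappa>1/\rho$. Put $\rho'=\min\{\rho,\mu_0\}$, so that $\rho'\ge\mu$ and $\rho'\ge\mu_0\rho$. Choose $d'<d\le d_0$ with

$$m(Q(d))=\mu+\rho',\qquad m(Q(d'))=\mu+\rho'/2.$$

Then $(d'/d)^n\le3/4$, and $\ln(1/d)\le C(1+\ln(1/\rho))\le C\kappa$. Apply Proposition 3.10 with $g=g_d$ and $Q=Q(d')$. Here $\sigma\le\min\{2/3,\,C\mu/\rho\}$. The only plateau of $f$ above $\phi$ is $Q(d)\setminus L$, which has measure $\rho'\le\rho$. Proposition 3.12(2) gives the lower bound $e^{-C\mu\kappa/\rho}$, as required. ■

For $\tau=0$, Theorems 3.9 and 3.13 together give (3). They also determine the expected cost of reaching the level set.

**Corollary 3.14** *Put $k_*=\mu^{-1/2}+\rho/\mu$ and $N_*=k_*^2\min\{k_*,H\}$. The supremum over $\mathcal C(\mu,\rho)$ of the expected number of evaluations needed to reach $L(\phi)$ is at most $CN_*$. If $\mu\le\mu_0$ and $N_*\le\tau^{-n/2}$, it is at least $cN_*$. For $\rho=\mu$, functions with no plateaus suffice for this lower bound.*

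*Proof* If $N\ge N_*$, then (6) gives $\kappa\ge(N/N_*)^{1/3}k_*$, and so $\mu R\ge(N/N_*)^{1/3}$. Summing (10) over $N$ gives the upper bound. For $N=\lfloor N_*\rfloor$ we have $\kappa\le2\max\{\mu^{-1/2},\rho/\mu\}$. Hence $\mu R\le4$, and $\mu\kappa^2\le4$ if $\rho=\mu$. By Theorem 3.13, some admissible function needs more than $N$ evaluations with probability at least $c$. ■

**Corollary 3.15** *Let $(f,\phi)\in\mathcal C(\mu,\rho)$. If restarts divide the evaluations into batches of prescribed lengths $N_1,\ldots,N_r$, then all of them miss $L(\phi)$ with probability at most*

$$\exp\Bigl(-c\mu\sum_{i=1}^rR(N_i)\Bigr).$$

*If all batches have the same length $N\le\tau^{-n/2}$, and $\mu\le\mu_0$, this exponent is sharp up to a constant factor. For every measurable $f$, with or without restarts, the limit of the best values is almost surely at most the essential minimum $f^*$.*

*Proof* The batches are independent, so the bounds (10) multiply. For equal lengths the worst case failure probability is $\Pi_N(\mu,\rho)^r$, and Theorem 3.13 applies. Finally, take $\rho=1$ and any rational $\phi>f^*$. Then $m(L(\phi))>0$, and $\sum R(N_i)\ge(\sum N_i)^{1/3}$ tends to infinity with the number of evaluations. ■

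## 4. Examples and discussion

### 4.1 *A counterexample to the earlier bound*

Take $\Omega=[0,1]$, $A=3/2$, $f(x)=|x-\frac12|$ and $\phi=0.05$, so that $m(L(\phi))=0.1$. The first cut position $\xi$ is uniform on $[0.4,0.6]$. Given $\xi$, the two sample points are uniform on $[0,\xi]$ and $[\xi,1]$. At $x\in L(\phi)$, the sum of their unconditional densities is

$$5\int_x^{0.6}\frac{d\xi}{\xi}+5\int_{0.4}^x\frac{d\xi}{1-\xi}=5\ln\frac{0.36}{x(1-x)}\le5\ln\frac{16}{11}<1.88.$$

Hence $P(f_2>\phi)>0.812$, whereas (2) claims that this probability is at most $0.81$.

The proof in [10] maximizes $\prod_T(1-m(L\cap T)/m(T))$ as though the sum of the ratios $m(L\cap T)/m(T)$ were fixed. Only $\sum_Tm(L\cap T)$ is fixed, and these constraints differ when the tiles have unequal measures. The proof also treats the sample points as uniform given the cover, although the cover was chosen using their function values. The almost sure convergence deduced in [10, Corollary 3.8] remains true, by Corollaries 3.3 and 3.15.

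### 4.2 *Plateaus, minimum tile size and restarts*

Table 1 lists the extreme cases of Corollary 3.14. For comparison, PRS needs at most $1/\mu$ evaluations on average.

**Table 1.** Order of the worst case expected number of evaluations, for $\mu\le\mu_0$.

| | No plateaus | Arbitrary plateaus |
|---|---|---|
| $\tau=0$ | $\mu^{-3/2}$ | $\mu^{-3}$ |
| $\tau>0$, with $H\le k_*$ and $N_*\le\tau^{-n/2}$ | $H\mu^{-1}$ | $H\mu^{-2}$ |

The loss relative to PRS comes from the cost of the iterations. When $\tau=0$, even the affine function $g_0$ uses of order $k^3$ evaluations in $k$ iterations. If the number of cuts per iteration is capped at $r$, with the largest tile always included, then Corollary 3.3 restores a linear exponent $c\mu N/r$.

Some restriction on $N$ is needed in Theorem 3.13 when $\tau>0$. If $N\ge C\tau^{-n}$, one can choose $j$ with $\theta^j<\tau$, $|\mathcal P_j|\le N$ and $M_j\ge cN$. The first case in the proof of Theorem 3.9 then gives a failure probability of at most $e^{-c\mu N}$. We have not determined the order of the exponent for $N$ between $\tau^{-n/2}$ and $C\tau^{-n}$. For $\tau=10^{-8}$, the range in which the bounds match is $N\le10^{4n}$.

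The worst case also depends on restarts, contrary to the conclusion drawn in [10]. Let $\tau=0$, $\rho=1$ and $\mu\le\mu_0$, and divide $N$ evaluations into equal batches of length $N_1$. By Corollary 3.15, the worst case exponent has order $\mu NN_1^{-2/3}$. Frequent restarts thus improve the worst case, although they degraded performance on the test problems in [10].

## 5. Conclusion

The worst case behaviour of TILECUTTER with random cuts and Pareto selection has been analysed for measurable objective functions. It is not that of pure random search. With no minimum tile size and a small target level set, the exponent of the failure probability has order $\mu\min\{N^{2/3},N^{1/3}/\rho\}$, where $\rho\ge\mu$ bounds the plateaus. With a positive minimum size $\tau$, matching bounds hold for $N\le\tau^{-n/2}$. Both sides of the analysis rest on monotone chains of tiles: falling chains limit the work done in one iteration, and rising chains limit how long a tile can wait. The constants have not been optimized, and the case $A=1$ of equal halves is not covered.
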